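# Functional Quantile Model Averaging in the Tail: A Sharp Threshold for the Optimality of K-Fold Weights

Claude

*Autonomous unpublished manuscript*

*Abstract:* Value-at-Risk is a quantile far in the tail, yet the optimality theory of quantile model averaging keeps the level $\tau$ fixed. Xu, Zhang, Chiou and Sun (2023) proved that $K$-fold cross-validation weights for functional quantile regression asymptotically minimize the excess final prediction error, provided that the smallest attainable error is much larger than $n^{-1/2}$. We allow $\tau\to0$ and dispense with that proviso. For a fixed set of misspecified models, the ratio to the oracle error is $1+O_p\{\log(n\tau)/(n\tau)\}$ whenever $n\tau\to\infty$. If $n\tau$ has a finite positive limit, no weight choice is uniformly optimal. For growing candidate sets, an explicit correction makes the weights optimal with as few as two folds, even when bias and variance are balanced. Over a polynomial range of model sizes, its rate matches a lower bound that holds for all weight choices. No moment of the response is required.

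*Keywords:* Extreme quantiles, Model averaging, Asymptotic optimality, Cross-validation, Functional data.

## 1. Introduction

Tail risk in volatile markets is often forecast at the 5% or 1% level from a few hundred observations. Only a handful of them fall below the quantile of interest. For cryptocurrency returns, Xu, Zhang, Chiou and Sun (2023), henceforth XZCS, average functional linear quantile regression (FLQR) models over a set $\mathcal J$ of truncation points. Their Theorem 1 states that the $K$-fold weights $\widehat{\mathbf w}$ satisfy

$$\frac{\mathrm{EFPE}_n(\widehat{\mathbf w})}{\inf_{\mathbf w}\mathrm{EFPE}_n(\mathbf w)}=1+O_p\left\{\eta_n^{-1}n\left(c_n+g_n+n^{-1/2}|\mathcal J|^{1/2}\right)\right\},\tag{1.1}$$

provided that the remainder vanishes. Here EFPE is the excess final prediction error, $\eta_n/n$ is its minimum over combinations of the limiting models, $c_n$ is an estimation rate, and $g_n$ measures the effect of deleting a fold.

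This paper asks how far into the tail such optimality extends, and at what rate. On the natural scale of the tail, excess errors are typically of order at most $\tau$, and estimation errors are of order $(n\tau)^{-1/2}$. Even if (1.1) were applied with $\tau\to0$, it would therefore require $n\tau^3\to\infty$. At a fixed level it requires $\eta_n\gg n^{1/2}$, which fails when the slope is smooth and one candidate is well tuned.

Our contributions are as follows.

1. We show that $n\tau\to\infty$ is the threshold for asymptotic optimality. For a fixed candidate set, the rate is $\log(n\tau)/(n\tau)$. This improves (1.1) even at a fixed level, where (1.1) gives at best $n^{-1/2}$.
2. We remove the requirement $\eta_n\gg n^{1/2}$. Multiplying the odds of the cumulative weights by $K/(K-1)$ gives optimality for every fixed $K\ge2$. The original weights suffice when $K$ grows.
3. We obtain the rate $k_n^{-2/3}$, where $k_n$ is the effective model size. We also show that no weight choice improves it, in the centre of the distribution or in the tail.

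Our conditions are not implied by those of XZCS. In place of their assumptions on the fitted models, we assume a smooth conditional density and regularity of the scores. For scores estimated in-sample from a sparse design, we obtain only the weaker Corollary 2.

Section 2 reviews related work. Sections 3 and 4 describe the model and the weights. Section 5 states the results, and Section 6 concludes. The conditions and proofs are in the Supplementary Material.

## 2. Literature Review

### 2.1. Quantile prediction with functional data

Kato (2012) obtained minimax rates for FLQR based on functional principal component analysis (FPCA). Yao, Müller and Wang (2005) developed the score estimates used by XZCS. For a single linear quantile regression, Chernozhukov (2005) established the different behaviour of the intermediate regime $n\tau\to\infty$ and the extreme regime, in which $n\tau$ converges. We show that this distinction also governs weight choice.

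### 2.2. Model averaging

Lu and Su (2015) introduced jackknife averaging for quantile regression, and XZCS strengthened their optimality criterion to the excess error. Later theory still relies on misspecification. The general-loss theorem of Yu, Zhang and Liang (2025) requires the limiting total oracle risk to dominate $n^{1/2}$. The expected shortfall theorem of Wu, Zhang and Zeng (2026) concerns candidates that are all misspecified. We know of no published optimality result with $\tau\to0$.

More is known for least squares. For nested models with oracle risk $k/n$, Peng, Li and Yang (2025) obtain a relative remainder of order $k^{-1/2}$, up to factors that are typically logarithmic. Peng (2026) gives minimax aggregation rates for general affine candidates.

We borrow several ideas. Nested averaging is monotone shrinkage (Beran and Dümbgen 1998, Hansen 2007), which links it to isotonic regression (Chen, Klusowski and Tan 2023). The exponent $2/3$ is familiar there (Zhang 2002) and in isotonic empirical Bayes estimation (Ghosh et al. 2025). Level-set arguments are also standard in that field. Burman (1989) and Arlot (2008) correct the training-size bias of $K$-fold validation by changing the criterion, whereas we transform its minimizer.

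## 3. Model and Estimation

### 3.1. Model Set-up

Let $(O_i,Y_i)$, $i=0,\dots,n$, be i.i.d., where $O_i$ consists of a curve $X_i$, its observation times and its noisy values $\mathbf U_i$. The FLQR model is

$$Y_i=Q_\tau(X_i)+\varepsilon_i,\qquad Q_\tau(X_i)=a+\int b(t)\{X_i(t)-EX_i(t)\}\,dt,\qquad P(\varepsilon_i\le0\mid O_i)=\tau.$$

The distribution and the level $\tau\in(0,1/2]$ may depend on $n$. Upper quantiles follow by changing signs. Write $\nu=n\tau$ and $\rho_\tau(e)=(\tau-\mathbf 1\{e\le0\})e$.

### 3.2. FPCA-based Quantile Prediction

Model $J$ is the quantile regression of $Y$ on an intercept and the first $J$ estimated scores. Let $J_L$ and $J_U$ be the smallest and largest elements of $\mathcal J$.

We suppose that the intercept and the first $J_U$ scores are linearly independent linear functions of a vector $W=W(O)\in\mathbb R^p$. The map $W$ is nonrandom and is used only in the analysis. The models then correspond to nested subspaces $V_J\subset\mathbb R^p$ of dimension $J+1$, and

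$$\widehat\beta_J\in\arg\min_{\beta\in V_J}\sum_{i=1}^n\rho_\tau(Y_i-\beta^\top W_i).$$

Let $\theta$ minimize $L(\beta)=E\{\rho_\tau(Y-\beta^\top W)-\rho_\tau(\varepsilon)\}\ge0$ over $\mathbb R^p$. We treat two settings.

**(A)** The spaces $V_J$ are nonrandom. This covers sparse and dense designs when FPCA uses an independent set of curves, on which we condition. One may take $W$ to be the intercept and the scores.

**(B)** The spaces $V_J$ are arbitrary functions of $W_1,\dots,W_n$, and $P(Y\le\theta^\top W\mid W)=\tau$. This covers the in-sample scores of XZCS on a common grid, such as hourly returns. Those scores are affine in $\mathbf U$, so one may take $W=(1,\mathbf U^\top,Q_\tau(X))^\top$ and delete redundant entries. No eigenvalue gap or FPCA convergence rate is needed.

## 4. Model Averaging for FLQR Model

### 4.1. Weighted Average Quantile Prediction

Let $\mathcal W$ be the probability simplex on $\mathcal J$. As in XZCS, we evaluate $\mathbf w\in\mathcal W$ conditionally on the sample:

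$$\mathrm{EFPE}_n(\mathbf w)=L\Big(\sum_{J\in\mathcal J}w_J\widehat\beta_J\Big),\qquad \mathrm{Ratio}_n(\mathbf w)=\frac{\mathrm{EFPE}_n(\mathbf w)}{\inf_{\mathcal W}\mathrm{EFPE}_n}.$$

### 4.2. Weight Choice Criterion

Split the sample into $K\ge2$ folds $S_1,\dots,S_K$ of equal size. Let $\widehat\beta_J^{[-l]}$ be fitted without fold $l$, using the same scores. The weights $\widehat{\mathbf w}$ of XZCS minimize

$$\mathrm{CV}_K(\mathbf w)=\frac1n\sum_{l=1}^K\sum_{i\in S_l}\rho_\tau\Big(Y_i-\sum_Jw_JW_i^\top\widehat\beta_J^{[-l]}\Big).$$

Define the cumulative weights $\lambda_j(\mathbf w)=\sum_{J\ge j}w_J$. The corrected weights $\widetilde{\mathbf w}=T\widehat{\mathbf w}\in\mathcal W$ are given by

$$\widetilde w_J=T\{\lambda_J(\widehat{\mathbf w})\}-T\{\lambda_{J+1}(\widehat{\mathbf w})\},\qquad T(t)=\frac{Kt}{K-1+t}.$$

The odds of an ideal shrinkage factor are a signal-to-noise ratio, and so are proportional to the training size. The map $T$ multiplies these odds by $K/(K-1)$.

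## 5. Asymptotic Results

### 5.1. Asymptotic Weight Choice Optimality

Let $f(\cdot\mid W)$ be the conditional density of $Y$. The scale $s_n$ in Condition 2 is such that $f$ is of order $\tau/s_n$ near the quantile. At a fixed level, one can take $s_n=1$. Put

$$H=(s_n/\tau)E\{f(\theta^\top W\mid W)WW^\top\},\qquad A_J=s_n^{-2}\|\theta-\Pi_J\theta\|_H^2,$$

where $\Pi_J$ is the $H$-orthogonal projection on $V_J$. Define

$$k_n=K\log\nu+\min_{J\in\mathcal J}(\nu A_J+J),\qquad \eta_n=\frac n{s_n}\min_{\beta\in V_{J_U}}L(\beta),$$

$$\delta_n=\Big(\frac{\chi^2K^2p^2\log^2\nu}{\nu k_n}\Big)^{1/4}+\chi\Big(\frac{k_n}\nu\Big)^{1/2},\qquad \Delta_n=k_n^{1/3}+K+\log\nu+\delta_nk_n.$$

The moment constant $\chi$ is defined in Condition 1 and is bounded when $W$ is sub-Gaussian. Because the models are nested, $\eta_n$ plays the same role as in (1.1).

**Theorem 1.** *Under Conditions 1–4 in the Supplementary Material,*

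$$\begin{aligned}(n/s_n)\{\mathrm{EFPE}_n(\widetilde{\mathbf w})-\inf\nolimits_{\mathcal W}\mathrm{EFPE}_n\}&=O_p(\Delta_n),\\ (n/s_n)\{\mathrm{EFPE}_n(\widehat{\mathbf w})-\inf\nolimits_{\mathcal W}\mathrm{EFPE}_n\}&=O_p(\Delta_n+k_n/K^2).\end{aligned}\tag{5.1}$$

*If also $(\eta_n+k_n)/(K\log\nu)\to\infty$ in probability, then*

$$\mathrm{Ratio}_n(\widetilde{\mathbf w})=1+O_p\Big(\frac{\Delta_n}{\eta_n+k_n}\Big)=1+o_p(1),\qquad \mathrm{Ratio}_n(\widehat{\mathbf w})=1+O_p\Big(\frac{\Delta_n+k_n/K^2}{\eta_n+k_n}\Big).$$

The theorem allows $\eta_n=0$, and neither $c_n$ nor $g_n$ appears. Its simplest consequence concerns a fixed set of misspecified models.

**Corollary 1.** *Suppose that Conditions 1–3 hold in setting (A), that $K$ and $p=J_U+1$ are bounded, and that $\eta_n\ge cn\tau$. If $n\tau\to\infty$, then both ratios are $1+O_p\{\log(n\tau)/(n\tau)\}$.*

**Example.** Let the standardized scores $Z_j$ be observed, independent and uniformly bounded. Let $Y=\sigma(X)\epsilon$, where $\sigma(X)=1+c_0\sum_jj^{-\alpha/2}Z_j$, $\alpha\ge4$, and $c_0>0$ is a small constant. Let $\epsilon$ be an independent Student variable, possibly Cauchy. Take $K$ fixed and $\mathcal J=\{0,\dots,\lceil\nu^{1/4}\rceil\}$. For every sequence $\tau\le1/4$ with $n\tau\to\infty$,

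$$\mathrm{Ratio}_n(\widetilde{\mathbf w})=1+O_p\{(n\tau)^{-2/(3\alpha)}\}.$$

The procedure uses neither $\alpha$ nor the tail index. Here $\eta_n=O(\nu^{1/4})$, so (1.1) does not apply even at a fixed level.

Other scores, including in-sample scores from sparse designs, can be compared with reference scores. For each $J$, consider the mean absolute difference between the two resulting predictions, both over the validation observations and at a new observation. Let $t_n$ be the largest of these differences.

**Corollary 2.** *If the reference scores satisfy Conditions 1–4 with $u\equiv\infty$ and $s_n=1$, then (5.1) holds for the actual scores with $O_p(nt_n)$ added.*

If Conditions 1 and 3 of XZCS hold for both sets of scores with common limits, their estimates give $t_n=O_p(c_n+g_n)$. The term $(n|\mathcal J|)^{1/2}$ in their bound is then replaced by the right side of (5.1).

### 5.2. Lower Bounds

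Let the standardized scores $Z_j$ be observed independent random signs, and let $q$ be an affine function of them. Define a law $P_q$ as follows. With probability $2\tau$, independently of the scores, $Y=q+\epsilon$ with an independent $\epsilon\sim N(0,2/\pi)$. Otherwise $Y$ is uniform on $[3,4]$. If $|q|\le2$, then $Q_\tau(X)=q$.

Below, $\check{\mathbf w}$ denotes an arbitrary measurable weight choice.

**Theorem 2.** *(i) Let $\mathcal J=\{0,1\}$, $q_0=Z_2-1$ and $q_1=Z_1+Z_2$. If $n\tau\to\infty$, Corollary 1 applies to both laws. If $n\tau\to\nu_0\in(0,\infty)$, there is $c>0$ such that, for large $n$,*

$$\inf_{\check{\mathbf w}}\max_{i=0,1}P_{q_i}\{\mathrm{Ratio}_n(\check{\mathbf w})\ge1+c\}\ge c.$$

*(ii) Let $\nu\to\infty$ and $\mathcal J=\{0,\dots,k\}$, where $\log^3\nu=O(k)$ and $k^{11/3}\log^2\nu=o(\nu)$. Let $q=\sum_{j=1}^k\theta_jZ_j$, with $\theta$ in*

$$\Theta=\Big\{\theta:\|\theta\|^2\le4k/\nu,\ \sum_{j>k/2}\theta_j^2\ge k/(20\nu)\Big\}.$$

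*For fixed $K$, we have $k_n\asymp k$ and $\mathrm{Ratio}_n(\widetilde{\mathbf w})=1+O_p(k^{-2/3})$ uniformly over $\Theta$. For every $\epsilon_0>0$, there is $c>0$ such that, for large $n$,*

$$\inf_{\check{\mathbf w}}\sup_{\theta\in\Theta}P_q\{\mathrm{Ratio}_n(\check{\mathbf w})\ge1+ck^{-2/3}\}\ge1-\epsilon_0.$$

## 6. Conclusion

The optimality of quantile model averaging is governed by $n\tau$, the expected number of observations below the quantile. It holds for a fixed set of misspecified models when this number diverges, and no finite lower bound on the number suffices. For growing candidate sets, two folds and an odds correction attain the best possible rate in the range of Theorem 2.

We have not determined whether the term $\delta_nk_n$ is necessary for larger models. It also remains open whether $t_n$ can be removed from Corollary 2.

## References

Arlot, S. (2008). V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566.

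Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.

Chen, X., Klusowski, J. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv preprint.

Chernozhukov, V. (2005). Extremal quantile regression. *Ann. Statist.* 33.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Hansen, B. (2007). Least squares model averaging. *Econometrica* 75.

Kato, K. (2012). Estimation in functional linear quantile regression. *Ann. Statist.* 40.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

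Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *J. Econometrics* 188.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. *J. Amer. Statist. Assoc.*; arXiv:2309.13239.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wu, J., Zhang, X. and Zeng, J. (2026). Expected shortfall model averaging. arXiv:2608.26805.

Xu, W., Zhang, X., Chiou, J.-M. and Sun, Y. (2023). Functional data-driven quantile model averaging with application to cryptocurrencies. arXiv:2310.01970.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.

Yu, D., Zhang, X. and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. *J. Amer. Statist. Assoc.*; arXiv:2412.09804.

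Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

# Supplementary Material

## S1. Conditions 1–4 for Theorem 1

Let $\Sigma=E(WW^\top)$ be invertible. The positive constants $c$ and $C$ do not depend on $n$.

**Condition 1.** Setting (A) or (B) holds, and $W^\top\Sigma^{-1}W\le Cp$. The number $\chi=\chi_n\ge1$ satisfies $E|v^\top W|^q\le q!(C\chi)^{q-2}(v^\top\Sigma v)^{q/2}$ for all $v$ and all integers $q\ge2$.

**Condition 2.** There are $s_n>0$ and a threshold $u(W)\ge\theta^\top W+s_n$, possibly $u\equiv\infty$, such that $P\{Y\le u(W)\mid W\}\le C\tau$. Up to this threshold, $Y$ has a conditional density that is bounded by $C\tau/s_n$ and Lipschitz with constant $C\tau/s_n^2$. Moreover, $H\succeq c\Sigma$.

**Condition 3.** With probability tending to one, every $J_L\le J\le J_U$ satisfies $\chi^2(J+1)A_J\le C$ and $(\Pi_J\theta)^\top x\le u(x)-s_n$ for all values $x$ of $W$.

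**Condition 4.** $\nu\to\infty$ and $\delta_n=o_p(1)$. Unless $u\equiv\infty$, also $p(p+k_n)=o_p(\nu)$.

In Condition 1, $\chi=p^{1/2}$ is always admissible. Condition 2 places no restriction on the distribution above the threshold. The second part of Condition 3 says that each candidate aims at the tail, and it is vacuous when $u\equiv\infty$. The first part is mild when $\chi$ is bounded. Indeed, if $\kappa_j$ are the covariance eigenvalues and $b_j$ the slope coefficients, then $\sum_{j>J}\kappa_jb_j^2\le\|b\|^2\sum_j\kappa_j/(J+1)$.

**Verification of the Example.** Take $W=(1,Z_1,\dots,Z_{J_U},\sigma(X))^\top$. The standardized remainder of $\sigma(X)$ after $J_U$ terms is bounded by $CJ_U^{1/2}$. Hoeffding's inequality then gives Condition 1 with $\chi=1$.

Let $-z_\tau$ be the $\tau$th quantile of $\epsilon$, and set $s_n=z_\tau/4$ and $u=-z_\tau/4$. For small $c_0$ we have $1/2\le\sigma(X)\le3/2$, so the form of the Student density gives Condition 2. It follows that $A_J\asymp c_0^2(J+1)^{1-\alpha}$.

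The $H$-projection of $\sigma(X)$ on model $J$ differs from its $J$-term truncation by at most $C\{(J+1)A_J\}^{1/2}\le Cc_0$ in supremum norm. It therefore exceeds $1/2$, which gives Condition 3. Finally, $k_n\asymp\nu^{1/\alpha}$, $p(p+k_n)=O(\nu^{1/2})$ and $\delta_n=o(k_n^{-2/3})$.

## S2. Proofs of Theorems 1 and 2

### S2.1. Technical Lemmas

We use three standard inequalities.

- **Bernstein.** If independent $\xi_i$ satisfy $\sum E|\xi_i|^q\le q!vb^{q-2}$ for all integers $q\ge2$, their centred sum exceeds $C(\sqrt{vx}+bx)$ in absolute value with probability at most $2e^{-x}$. Its $L_q$ norm is at most $C(\sqrt{vq}+bq)$.
- **Matrix Chernoff** (Tropp 2012). Consider independent positive semidefinite $p\times p$ matrices of norm at most $b$, whose sum has mean $\mu I$. For $0<t\le1$, the sum differs from its mean by more than $t\mu$ in norm with probability at most $2p\exp\{-t^2\mu/(3b)\}$.
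- **Maximal inequality** (Billingsley 1999, Theorem 10.2). If $a_j\ge0$ and $E|\sum_{j\in I}\xi_j|^4\le(\sum_{j\in I}a_j)^2$ for every interval $I$, then $P(\max_J|\sum_{j\le J}\xi_j|\ge x)\le C(\sum a_j)^2/x^4$.

"With high probability" means outside an event of arbitrarily small fixed probability, for large $n$. Constants may depend on that probability. Only finitely many such events are used.

Rescale $Y$ so that $s_n=1$. Let $\mathcal G$ be trivial in (A) and generated by $W_1,\dots,W_n$ in (B). We work on a $\mathcal G$-measurable event of probability tending to one. On it, Condition 3 holds and the $o_p$ bounds of Condition 4 hold with a deterministic null sequence.

Choose a $\mathcal G$-measurable $H$-orthonormal basis, indexed by $0,\dots,p-1$, whose first $J+1$ vectors span $V_J$. We use these coordinates and write $Z$ for the transformed $W$. Then $\|Z\|^2\le Cp$ and $A_J=\sum_{j>J}\theta_j^2$. Products of vectors are coordinatewise, and $Pg$ denotes integration over a new observation.

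Put $e=Y-\langle\theta,Z\rangle$, $\psi=\tau-\mathbf 1\{e\le0\}$ and $\sigma_j^2=\tau^{-1}P(\psi^2Z_j^2)$. The optimality of $\theta$ gives $P(\psi Z)=0$.

We have $\sigma_j^2\asymp1$. The upper bound follows from $P(e\le0\mid W)\le C\tau$. For the lower bound, let $f_0=f(\theta^\top W\mid W)$. The Lipschitz property gives $P(e\le0\mid W)\ge cf_0^2/\tau$, and Cauchy–Schwarz gives $P(f_0^2Z_j^2)\ge c\tau^2$.

Write $\delta=\delta_n$, $\bar R=k_n/\nu$ and $\gamma=\chi Kp\log\nu/\nu$. By definition,

$$\gamma\le\delta^2\bar R^{1/2},\qquad \chi\bar R^{1/2}\le\delta,\qquad \chi\gamma\le\delta^3.\tag{S1}$$

In particular, $K$, $p+1$ and $\chi$ are at most $\nu$. Define the convex function of $v$

$$g_v=\tau^{-1}\mathbf 1\{Y\le u(W)\}\int_0^{\langle v,Z\rangle}(\mathbf 1\{e\le s\}-\mathbf 1\{e\le0\})\,ds.$$

By the identity of Knight (1998), the integral equals $\rho_\tau(e-\langle v,Z\rangle)-\rho_\tau(e)+\psi\langle v,Z\rangle$, which is nonnegative. Hence

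$$\tau^{-1}\{\rho_\tau(e-\langle v,Z\rangle)-\rho_\tau(e)\}\ge g_v-\tau^{-1}\psi\langle v,Z\rangle,\tag{S2}$$

with equality when $\langle\theta+v,Z\rangle\le u(W)$. This truncation allows us to replace $n$ by $\nu$ throughout.

**Lemma 1.** *With probability tending to one, the following holds for $P'=P$ and for the empirical measure $P'$ of every union of folds. Whenever $r=\|v\|\vee\|v'\|\le\nu$,*

$$\Big|P'(g_v-g_{v'})-\tfrac12(\|v\|^2-\|v'\|^2)\Big|\le C\|v-v'\|(\chi r^2+\sqrt{\gamma r}+\gamma)+\nu^{-4}.$$

*Proof.* The claim does not depend on the basis, so we may use a nonrandom one.

The conditional mean of $\mathbf 1\{Y\le u\}(\mathbf 1\{e\le s\}-\mathbf 1\{e\le0\})$ is $f_0s+O(\tau s^2)$. For $s\le1$ this follows from the Lipschitz property, and for $s>1$ from the density bound. Integrating and applying Hölder's inequality proves the claim for $P$.

Next,

$$|g_v-g_{v'}|\le\tau^{-1}|\langle v-v',Z\rangle|\,\mathbf 1\{Y\le u,\ |e|\le|\langle v,Z\rangle|+|\langle v',Z\rangle|\}.$$

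Conditions 1 and 2 therefore give $P|g_v-g_{v'}|^q\le q!(C\chi/\tau)^{q-1}r\|v-v'\|^q$.

Apply Bernstein's inequality with $x=Cp\log\nu$ to each fold and each pair of points in a $\nu^{-20}$-net of the ball. The net has at most $(3\nu^{21})^p$ points. All deviations from $P$ are thus at most $C\|v-v'\|(\sqrt{\gamma r}+\gamma)$.

The fold average of $g_v$ is Lipschitz in $v$, with constant at most the fold average of $\tau^{-1}\|Z\|\mathbf 1\{Y\le u\}$. By Markov's inequality, these constants are all below $\nu^3$ with probability tending to one. Passing from the net to the ball then costs less than $\nu^{-4}$. Unions of folds follow by averaging. ∎

From now on, moments are conditional on $\mathcal G$. Put $F_S=\sum_{i\in S}\psi_iZ_i$.

**Lemma 2.** *On a $\mathcal G$-measurable event of probability tending to one, the following hold for every nonempty union of folds $S$, every $S'\subset S$, every vector $a$ and $2\le q\le4\log\nu$:*

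$$|EF_{S,j}^2-\tau|S|\sigma_j^2|\le\delta\tau|S|\sigma_j^2,\qquad \|\langle a,F_{S'}\rangle\|_{L_q}\le C\sqrt{q\tau|S|}\,\|a\|,$$

$$\Big\|\sum_ja_j(F_{S,j}^2-EF_{S,j}^2)\Big\|_{L_4}\le C\tau|S|\,\|a\|.$$

*Proof.* The summands of $F_S$ are conditionally independent and centred. In (A), the first difference is zero. In (B), the covariance of $F_S$ is $\tau(1-\tau)\sum_{i\in S}Z_iZ_i^\top$. By the matrix Chernoff inequality, the Gram matrix of every fold has relative error at most $C\sqrt\gamma\le\delta$. This proves the first claim.

In both settings, $\langle a,F_{S'}\rangle$ has variance at most $C\tau|S|\|a\|^2$ and summands bounded by $C\sqrt p\|a\|$. Since $qp\le\tau|S|$ by (S1), Bernstein's inequality gives the second claim.

For the third claim, the diagonal terms $\psi_i^2\sum_ja_jZ_{ij}^2$ are bounded by $Cp\|a\|$. Their squares are at most $Cp\,\psi_i^2\sum_ja_j^2Z_{ij}^2$. Their centred sum therefore has $L_4$ norm at most $C(\sqrt{p\tau|S|}+p)\|a\|\le C\tau|S|\|a\|$.

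The off-diagonal sum is four times the average of $\langle aF_{S'},F_{S\setminus S'}\rangle$ over all subsets $S'$, by the usual decoupling identity. Condition on $F_{S'}$ and apply the second claim. Then use

$$\big\|\,\|aF_{S'}\|\,\big\|_{L_4}^2\le\sum_ja_j^2\|F_{S',j}\|_{L_4}^2\le C\tau|S|\|a\|^2.\qquad∎$$

**Lemma 3.** *Let $\lambda^*$ be a finite nonincreasing sequence in $[0,1]$, and let $k\ge1$. Let $\omega_j>0$ satisfy $\sum\omega_j\le C$ and $\sum\omega_j\lambda_j^*(1-\lambda_j^*)\le Ck/\nu$. Suppose that $\|\sum a_jN_j\|_{L_4}^2\le C\sum a_j^2\omega_j/\nu$ for all $a$. Then, for every fixed $\iota>0$,*

$$E\sup_\lambda\Big\{\Big|\sum x_jN_j\Big|+\Big|\sum x_j^2N_j\Big|-\iota\sum\omega_jx_j^2\Big\}\le C_\iota\frac{k^{1/3}+\log\nu}\nu,$$

*where $x=\lambda-\lambda^*$ and $\lambda$ ranges over nonincreasing sequences in $[0,1]$.*

*Proof.* Write $N(I)=\sum_{j\in I}N_j$, and similarly for other sequences. Let $I_t$ be the symmetric difference of $\{j:\lambda_j>t\}$ and $\{j:\lambda_j^*>t\}$. It is an interval extending left or right from the point at which $\lambda^*$ crosses $t$. We have

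$$\Big|\sum x_jN_j\Big|\le\int_0^1|N(I_t)|\,dt,\qquad \Big|\sum x_j^2N_j\Big|\le2\int_0^1\{|N(I_t)|+|(\lambda^*N)(I_t)|\}\,dt,$$

and $\sum\omega_jx_j^2=2\int_0^1\sum_{j\in I_t}\omega_j|t-\lambda_j^*|\,dt$. The sequence $\lambda^*N$ satisfies the same hypothesis as $N$. It therefore suffices to bound $\int_0^1E\Psi_t\,dt$ for arbitrary $\iota$, where

$$\Psi_t=\max_I\Big\{|N(I)|-\iota\sum_{j\in I}\omega_j|t-\lambda_j^*|\Big\}$$

and $I$ ranges over such intervals, including the empty one.

For $b,z>0$, split the intervals according to the dyadic size of $\omega(I)$. The maximal inequality, applied in each direction, gives

$$P\Big[\max_I\{|N(I)|-b\omega(I)\}>z\Big]\le\sum_{i\ge0}P\Big\{\max_{\omega(I)\le2^iz/b}|N(I)|>2^{i-1}z\Big\}\le\frac C{(b\nu z)^2}.$$

Consequently, for any $h_t>0$,

$$E\Psi_t\le\iota h_t\,\omega\{j:|t-\lambda_j^*|<h_t\}+C/(\iota h_t\nu).$$

Take $h_t=\min[k^{-1/3}\{t(1-t)\}^{1/2},\ t(1-t)/2]$. If $|t-\lambda_j^*|<h_t$, then $t(1-t)\le2\lambda_j^*(1-\lambda_j^*)$. The first term thus integrates to at most $4\iota k^{-2/3}\sum\omega_j\lambda_j^*(1-\lambda_j^*)\le C_\iota k^{1/3}/\nu$.

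The second term integrates over $[1/\nu,1-1/\nu]$ to at most $C_\iota(k^{1/3}+\log\nu)/\nu$. For the remaining $t$, the maximal inequality gives $E\Psi_t\le C\nu^{-1/2}$. ∎

We next introduce a quadratic risk. For $m\in\{\nu,\nu'\}$, where $\nu'=\nu(K-1)/K$, set

$$\omega_j=\theta_j^2+\sigma_j^2/m,\qquad R_m(\mathbf w)=\sum_j\{(1-\lambda_j)^2\theta_j^2+\lambda_j^2\sigma_j^2/m\}.$$

Let $\mathbf w^*$ be its minimizer over $\mathcal W$, with cumulative weights $\lambda^*$ and value $R^*$. Put $x=\lambda-\lambda^*$, which vanishes outside $J_L<j\le J_U$. Then

$$\mathcal E_m(\mathbf w):=R_m(\mathbf w)-R^*=2\Lambda+D^2,\qquad \Lambda=\sum x_j(\lambda_j^*\omega_j-\theta_j^2)\ge0,\qquad D^2=\sum\omega_jx_j^2.$$

We omit $m$ when it is fixed. Write $\bar R_{\mathbf w}=\bar R+\mathcal E(\mathbf w)$ and $d_J=A_J^{1/2}+\{(J+1)/\nu\}^{1/2}+\bar R^{1/2}$.

**Lemma 4.** *For all $\mathbf w\in\mathcal W$ and $J\in\mathcal J$:*

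*(a) $c(k_n-K\log\nu)/\nu\le R^*\le C\bar R$, and $\sum_Jw_Jd_J^{1/2}\le C\bar R_{\mathbf w}^{1/4}$.*

*(b) Both $\sum(1-\lambda_j^*)\theta_j^2$ and $\sum\omega_j\lambda_j^*(1-\lambda_j^*)$ are at most $R^*$. Also, $\sum_{j\le J}(1-\lambda_j^*)^2\theta_j^2\le C(J+1)/\nu$.*

*(c) $\mathcal E_\nu(T\mathbf w)\le2\mathcal E_{\nu'}(\mathbf w)$, and $\mathcal E_\nu(\mathbf w)\le2\mathcal E_{\nu'}(\mathbf w)+C\bar R/K^2$.*

*Proof.* (a) A single model gives the upper bound on $R^*$. For the lower bound, $R(\mathbf w)$ is at least one quarter of the risk of model $\max\{j:\lambda_j>1/2\}$.

Monotonicity of $\lambda$ gives

$$R(\mathbf w)\ge(1-\lambda_{J+1})^2A_J+c\lambda_J^2(J+1)/\nu.$$

Hence the models with $A_J^{1/2}\ge s$ have total weight at most $R(\mathbf w)^{1/2}/s$. Up to a constant, the same holds for the models with $\{(J+1)/\nu\}^{1/2}\ge s$. Integrating these tail bounds proves the last claim.

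(b) Consider a level set $B=\{j:\lambda_j^*=t\}$ with $0<t<1$. Its level can be moved slightly in either direction, so $\sum_B\theta_j^2=t\omega(B)$. It then contributes $t(1-t)\omega(B)$ to each of the two sums and to $R^*$. The levels 0 and 1 are immediate. For the last claim, compare $\lambda^*$ with the feasible sequence obtained by setting $\lambda_j=1$ for $j\le J$.

(c) Let $J_{\mathbf w}(t)=\max\{j:\lambda_j>t\}$ and $\Phi_{m,t}(J)=\sum_{j\le J}\{t\sigma_j^2/m-(1-t)\theta_j^2\}$. Then

$$R_m(\mathbf w)=\|\theta\|^2+2\int_0^1\Phi_{m,t}(J_{\mathbf w}(t))\,dt.$$

The smallest minimizer of $\Phi_{m,t}$ over $\mathcal J$ is nonincreasing in $t$. It therefore equals $J_{\mathbf w}(t)$ almost everywhere for some $\mathbf w$. Consequently,

$$\mathcal E_m(\mathbf w)=2\int_0^1\Big\{\Phi_{m,t}(J_{\mathbf w}(t))-\min_{\mathcal J}\Phi_{m,t}\Big\}\,dt.$$

Now $J_{T\mathbf w}(T(t))=J_{\mathbf w}(t)$ and $\Phi_{\nu,T(t)}=\frac{1-T(t)}{1-t}\Phi_{\nu',t}$. The fraction is at most 1, and $T'\le2$. Changing variables proves the first claim.

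For the second, put $V(\lambda)=\sum\lambda_j^2\sigma_j^2/\nu$, so that $R_{\nu'}-R_\nu=V/(K-1)$. With $\lambda^*$ optimal for $m=\nu$,

$$\mathcal E_\nu(\mathbf w)\le\mathcal E_{\nu'}(\mathbf w)+\frac{V(\lambda^*)-V(\lambda)}{K-1}\le\mathcal E_{\nu'}(\mathbf w)+\frac{2\{R^*\mathcal E_\nu(\mathbf w)\}^{1/2}}{K-1}.$$

Solving this inequality finishes the proof. ∎

We analyse EFPE and CV together through their *splits*.

- EFPE has one split. Its training set $S$ is the whole sample, $m=\nu$, $P'=P$ and $\zeta'=0$.
- CV has $K$ splits. In split $l$, $S$ is the complement of $S_l$, $m=\nu'$, $P'$ is the empirical measure of $S_l$, and $\zeta'=KF_{S_l}/\nu$.

In each split, put $\zeta=F_S/m$ and $y=\theta+\zeta$. Write the fit of model $J$ as $\Pi_Jy+r_J$, so that $r_J\in V_J$.

**Lemma 5.** *With high probability, in every split,*

$$\sum_{j\le J}\zeta_j^2\le C\frac{J+1}\nu\quad(0\le J<p),\qquad \|r_J\|\le C\pi_J\quad(J\in\mathcal J),$$

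*where $\pi_J=\chi A_J+\delta\bar R^{1/4}d_J^{1/2}$.*

*Proof.* Let $F=\sum_lF_{S_l}$. In every split, $\zeta_j^2\le C\nu^{-2}(F_j^2+\sum_lF_{S_l,j}^2)$. By Lemma 2, the sum of the right side over $j\le J$ has mean $O((J+1)/\nu)$ and centred $L_4$ norm $O(\sqrt{J+1}/\nu)$. Markov's inequality and a union bound prove the first claim.

Let $G(v)=|S|^{-1}\sum_{i\in S}g_v(O_i,Y_i)-\langle\zeta,v\rangle$ and $\tilde v=\Pi_Jy-\theta$. Then $\|\tilde v\|\le Cd_J$. Since $|\langle\Pi_J\zeta,Z\rangle|\le Cp/\sqrt\nu$, Conditions 3 and 4 give equality in (S2) at $\tilde v$. The fit minimizes the training loss, so $G(\tilde v+r_J)\le G(\tilde v)$.

By (S1), $\chi d_J^2+\sqrt{\gamma d_J}+\gamma\le C\pi_J$ and $1/\nu\le\pi_J\le(\chi d_J+\delta)d_J$. For $r\in V_J$ with $\|r\|\le d_J$, Lemma 1 and $\tilde v-\zeta\perp V_J$ give

$$G(\tilde v+r)-G(\tilde v)\ge\tfrac12\|r\|^2-C\|r\|\pi_J-\nu^{-4}.$$

Choose $C_1$ large and then $c_1$ small. If $\chi d_J\le c_1$, this bound applies and is positive on the sphere $\|r\|=C_1\pi_J$. Convexity gives $\|r_J\|\le C_1\pi_J$.

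Otherwise $c_1<\chi d_J\le C$, by Condition 3 and (S1). Note that $\chi\|\zeta\|\to0$. For small $c_2$, Lemma 1 gives $G(v)\ge\|v\|^2/8$ on the sphere $\|v\|=c_2/\chi$. Since $G(0)=0$, convexity gives $G(v)\ge c\|v\|/\chi$ outside this sphere. Lemma 1 also gives $G(\tilde v)\le C/\chi^2$. Hence $\|r_J\|\le C/\chi\le C\chi d_J^2\le C\pi_J$. ∎

Let Av denote the average over splits. Define

$$r_{\mathbf w}=\sum_Jw_Jr_J,\qquad v^\circ=\lambda^*y-\theta,\qquad h=xy,\qquad v_{\mathbf w}=v^\circ+h+r_{\mathbf w}.$$

Thus $\theta+v_{\mathbf w}$ is the averaged fit. Put

$$\Gamma(\mathbf w)=\mathrm{Av}\{P'g_{v_{\mathbf w}}-\langle\zeta',v_{\mathbf w}\rangle\},\qquad \Gamma_0=\mathrm{Av}\{\tfrac12\|v^\circ\|^2-\langle\zeta',v^\circ\rangle\}.$$

**Lemma 6.** *With high probability, for both criteria and all $\mathbf w\in\mathcal W$,*

$$c\,\mathcal E(\mathbf w)-C\Delta_n/\nu\le\Gamma(\mathbf w)-\Gamma_0\le C\mathcal E(\mathbf w)+C\Delta_n/\nu.$$

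*Proof. Step 1: expansion.* Lemma 5 and summation by parts give $\|\lambda\zeta\|^2\le CR(\mathbf w)$. By Lemma 4(b),

$$\sum_Jw_JA_J=\sum_j(1-\lambda_j)\theta_j^2\le R^*+A_{J_L}^{1/2}D.$$

Lemmas 4(a) and 5 and Condition 3 now give, in every split,

$$\|r_{\mathbf w}\|\le CD+C\delta\bar R_{\mathbf w}^{1/2},\qquad \|\lambda\zeta+r_{\mathbf w}\|+\|v_{\mathbf w}\|\le C\bar R_{\mathbf w}^{1/2}.\tag{S3}$$

By Lemma 1 and (S1),

$$\Gamma(\mathbf w)-\Gamma_0=\mathrm{Av}\Big\{\langle v^\circ-\zeta',h\rangle+\langle v^\circ-\zeta',r_{\mathbf w}\rangle+\tfrac12\|h+r_{\mathbf w}\|^2\Big\}+O\big(\delta\bar R_{\mathbf w}+\chi\mathcal E^{3/2}\big).\tag{S4}$$

*Step 2: the terms in $h$.* For CV, we have $\mathrm{Av}\,\zeta=\mathrm{Av}\,\zeta'=F/\nu$ and

$$\mathrm{Av}\,\zeta_j^2=\frac{(K-2)F_j^2+\sum_lF_{S_l,j}^2}{Km^2},\qquad \mathrm{Av}\,\zeta_j\zeta_j'=\frac{F_j^2-\sum_lF_{S_l,j}^2}{m\nu}.$$

By Lemma 2, the centred versions of $\mathrm{Av}\,y_j^2$ and $\mathrm{Av}\{y_j(\theta_j+\zeta_j')\}$ satisfy the moment hypothesis of Lemma 3. Their means are $\omega_j+O(\delta/\nu)$ and $\theta_j^2$. The same holds directly for EFPE.

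The other hypotheses of Lemma 3 hold on $J_L<j\le J_U$ with $k=k_n$, by Condition 3 and Lemma 4. Since $\langle v^\circ-\zeta',h\rangle=\sum x_j\{\lambda_j^*y_j^2-y_j(\theta_j+\zeta_j')\}$, for any fixed $\iota>0$ we obtain

$$|\mathrm{Av}\langle v^\circ-\zeta',h\rangle-\Lambda|+|\mathrm{Av}\|h\|^2-D^2|\le\iota D^2+C_\iota\Delta_n/\nu+C\delta\bar R_{\mathbf w}.\tag{S5}$$

*Step 3: the cross term.* Lemmas 4(b) and 5 give $\|\Pi_Jv^\circ\|^2\le C\min\{\bar R,(J+1)/\nu\}$.

Within a split, $\zeta'$ and $r_J$ are conditionally independent. By Lemma 2 and Minkowski's inequality, $\mathrm{Av}|\langle\zeta',r_J/\|r_J\|\rangle|$ has $L_q$ norm at most $C\sqrt{qK/\nu}$, where $0/0=0$. Take $q=4\log(J+2)$ and use Markov's inequality and a union bound. With high probability, for all $J\in\mathcal J$,

$$|\mathrm{Av}\langle v^\circ-\zeta',r_J\rangle|\le C\pi_J\varphi_J,\qquad \varphi_J^2=\min\Big\{\bar R,\frac{J+1+K\log(J+2)}\nu\Big\}.$$

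Since $\varphi_J$ is nondecreasing,

$$\sum_Jw_JA_J\varphi_J\le\sum_{j>J_L}(1-\lambda_j)\theta_j^2\varphi_{j-1}\le R^*\bar R^{1/2}+D\Big(\sum_{J_L<j\le J_U}\theta_j^2\varphi_{j-1}^2\Big)^{1/2}.$$

Summation by parts and Condition 3 give

$$\chi^2\sum_{J_L<j\le J_U}\{j+K\log(j+1)\}\theta_j^2\le CK+C\sum_{J\le J_U}\frac{1+K/(J+1)}{J+1}\le C(K+\log\nu).$$

Lemma 4(a) handles the other part of $\pi_J$. Therefore

$$|\mathrm{Av}\langle v^\circ-\zeta',r_{\mathbf w}\rangle|\le C\delta\bar R_{\mathbf w}+CD(\Delta_n/\nu)^{1/2}.\tag{S6}$$

*Step 4: the remainder cannot cancel $h$.* For badly misspecified candidates, $r_{\mathbf w}$ need not be small relative to $h$. We use instead that $r_J$ vanishes beyond coordinate $J$. For each $s\ge0$,

$$\sum_{J\ge s}w_JA_J\le\sum_{j>s}(1-\lambda_j)\theta_j^2\le R^*+2\|\zeta\|^2+2\sum_{j>s}|h_jy_j|,$$

because $\theta_j^2\le2y_j^2+2\zeta_j^2$. Let $h_{\ge s}$ retain the coordinates $j\ge s$. Lemmas 4 and 5 and (S1) yield

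$$\|h_{\ge s}\|\le\Xi+\sum_{j>s}a_j|h_j|,\qquad \Xi=\|h+r_{\mathbf w}\|+C\delta\bar R_{\mathbf w}^{1/2},$$

where $a_j=C\chi|y_j|\mathbf 1\{j>J_L\}$. Condition 3 and $\chi\|\zeta\|\to0$ give $\|a\|\le C$.

Start with $s_0=p$. Let $s_{i+1}<s_i$ be the smallest $s\ge0$ with $\sum_{s<j<s_i}a_j^2\le1/4$. Each step that does not reach zero passes over a block with $\sum a_j^2>1/4$. Zero is therefore reached within $4\|a\|^2+1$ steps.

The numbers $H_i=\|h_{\ge s_i}\|$ satisfy $H_0=0$ and $H_{i+1}\le\Xi+H_{i+1}/2+\|a\|H_i$. Hence $\|h\|\le C\Xi$, and so

$$\|h+r_{\mathbf w}\|^2\ge c\|h\|^2-C\delta^2\bar R_{\mathbf w}.\tag{S7}$$

*Step 5: conclusion.* We have $\chi^2\mathcal E\le C\chi^2(A_{J_L}+p/\nu)\le C$ throughout $\mathcal W$. Thus (S3)–(S6) prove the upper bound.

Take $\iota$ small relative to the constant in (S7). Since $\mathcal E=2\Lambda+D^2$ with $\Lambda\ge0$, (S4)–(S7) give

$$\Gamma(\mathbf w)-\Gamma_0\ge c\mathcal E-C\chi\mathcal E^{3/2}-C\Delta_n/\nu.$$

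For $\mathbf w_t=\mathbf w^*+t(\mathbf w-\mathbf w^*)$, we have $t^2\mathcal E(\mathbf w)\le\mathcal E(\mathbf w_t)\le t\mathcal E(\mathbf w)$. A small fixed $t$ therefore lets us absorb the cubic term at $\mathbf w_t$. Convexity gives $\Gamma(\mathbf w)-\Gamma(\mathbf w^*)\ge t^{-1}\{\Gamma(\mathbf w_t)-\Gamma(\mathbf w^*)\}$. Since $|\Gamma(\mathbf w^*)-\Gamma_0|\le C\Delta_n/\nu$, the lower bound follows. ∎

### S2.2. Proof of Theorem 1

Consider the normalized criteria

$$\tau^{-1}\{\mathrm{EFPE}_n(\mathbf w)-L(\theta)\}\qquad\text{and}\qquad\tau^{-1}\Big\{\mathrm{CV}_K(\mathbf w)-n^{-1}\sum_i\rho_\tau(e_i)\Big\}.$$

By (S2), each is at least its own $\Gamma(\mathbf w)$, with equality everywhere if $u\equiv\infty$. Otherwise, equality holds whenever $\mathcal E(\mathbf w)=O(\bar R)$. To see this, write the averaged fit as $\sum_Jw_J\Pi_J\theta+\lambda\zeta+r_{\mathbf w}$. The first part predicts at most $u(W)-1$ by Condition 3. The rest contributes $O(\sqrt{p\bar R})=o(1)$ by (S3) and Condition 4.

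Since $\mathrm{CV}_K(\widehat{\mathbf w})\le\mathrm{CV}_K(\mathbf w^*)$, Lemma 6 for CV gives $\mathcal E_{\nu'}(\widehat{\mathbf w})\le C\Delta_n/\nu$. By Lemma 4(c),

$$\mathcal E_\nu(\widetilde{\mathbf w})\le C\Delta_n/\nu,\qquad \mathcal E_\nu(\widehat{\mathbf w})\le C(\Delta_n+k_n/K^2)/\nu.$$

Both bounds are $O(\bar R)$. For EFPE, apply the upper bound of Lemma 6 at these two weights and its lower bound at every $\mathbf w$. This proves (5.1), because $\tau/\nu=1/n$.

It remains to bound the oracle error from below. By Lemma 2, $\|v^\circ\|^2$ has mean at least $(1-\delta)R^*$ and standard deviation at most $C(R^*/\nu)^{1/2}$. Since $L(\theta)\ge0$, Lemmas 4(a) and 6 give, with high probability,

$$n\inf_{\mathcal W}\mathrm{EFPE}_n\ge ck_n-C(K\log\nu+k_n^{1/2}+\Delta_n)\ge c'k_n-C'K\log\nu.$$

The left side is also at least $\eta_n$, because every averaged fit lies in $V_{J_U}$. Under the additional assumption, it is therefore at least $c(\eta_n+k_n)$. The ratio bounds follow. ∎

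*Proof of Corollary 1.* We may take $\chi=1$. Since $A_{J_U}=0$, we have $k_n\asymp\log\nu$. Condition 4 holds and $\Delta_n=O(\log\nu)$. ∎

*Proof of Corollary 2.* The check function is 1-Lipschitz. Each criterion therefore differs from its reference version by at most $t_n$, uniformly over $\mathcal W$. In particular, $\widehat{\mathbf w}$ minimizes the reference CV to within $2t_n$.

Repeat the proof of (5.1) with $\Delta_n+nt_n$ in place of $\Delta_n$. Since $u\equiv\infty$, no bound on $\mathcal E$ is needed for equality in (S2). ∎

### S2.3. Proof of Theorem 2

We reveal to the weight choice which observations come from the normal component. This can only help it. In both parts, take $u=3$ and $s_n=1$.

*Part (i).* For predictions $\widehat Q\le3$, we have $\mathrm{EFPE}_n/\tau=EG(\widehat Q-q)$, where $G(z)=\int_0^z\{2P(\epsilon\le s)-1\}\,ds$. The function $\bar G(z)=\{G(z-1)+G(z+1)\}/2$ is positive, even, strictly convex and 1-Lipschitz.

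With $W=(1,Z_1)^\top$, symmetry gives $\theta^\top W=q-Z_2$. Conditions 1–3 hold and $\eta_n=\nu\bar G(0)$, so Corollary 1 applies when $\nu\to\infty$.

Now let $\nu\to\nu_0$. Fix an integer $B>\nu_0$ and put $\iota=\{\bar G(1)-\bar G(0)\}/8$. Let $\Omega$ be the event that, for each $z=\pm1$, exactly $B$ observations from the normal component have $Z_1=z$, and all of them satisfy $|Y-z|\le\iota$.

The Poisson limit shows that $\Omega$ has probability bounded away from zero under both laws. On $\Omega$, their likelihood ratio is a product of $2B$ factors, each bounded above and below.

On $\Omega$, the fit of model 1 consists of the two group quantiles. Since $n\tau<B$, it is within $\iota$ of $Z_1$, while the fit of model 0 is within $\iota$ of $-1$. Put weight $w$ on model 1. Then $\mathrm{EFPE}_n/\tau$ is within $\iota$ of

$$\{\bar G(0)+\bar G(2w)\}/2\ \text{ under }q_0,\qquad \{\bar G(0)+\bar G(2-2w)\}/2\ \text{ under }q_1.$$

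It exceeds its infimum by at least $2\iota$ under $q_0$ when $w\ge1/2$, and under $q_1$ when $w<1/2$. Both infima are at most $\bar G(0)+\iota$. One of $\Omega\cap\{\check w\ge1/2\}$ and $\Omega\cap\{\check w<1/2\}$ has probability bounded below under both laws. This proves (i).

*Part (ii).* Take $W=(1,Z_1,\dots,Z_k)^\top$ and $\theta_0=0$. Then $H=I$ and $\sigma_j^2=1-\tau$. Conditions 1–4 hold uniformly on $\Theta$ with $\chi=1$, $k_n\asymp k$ and $\delta=o(k^{-2/3})$. Theorem 1 gives the upper bound.

For the lower bound, put $\kappa=k^{1/3}/\nu$, $\lambda_0^0=1$ and $\lambda_j^0=3/4-j/(2k)$ for $1\le j\le k$. Draw independent coefficients

$$\theta_j\sim N\Big(0,\frac{(1-\tau)\lambda_j^0}{\nu(1-\lambda_j^0)}\Big).$$

These variances lie in $[1/(6\nu),3/\nu]$, so $\Theta$ has prior probability tending to one. We work under the joint law of $\theta$ and the data.

On $\Theta$, the event $e_i\le0$ occurs exactly when observation $i$ is from the normal component and $\epsilon_i\le0$. Use this description to define $\zeta$ for all $\theta$. Then $\zeta$ is independent of $\theta$.

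*Reduction to a quadratic loss.* Write $\hat y=\widehat\beta_k$ and $\ell(\lambda)=\|\lambda\hat y-\theta\|^2/2$. On $\Theta$, every $\mathbf w$ has $R(\mathbf w)\le Ck/\nu$, and Lemma 5 gives $\max_J\|r_J\|\le C\delta\sqrt{k/\nu}$. By Lemma 1, the three functions

$$\mathrm{EFPE}_n(\mathbf w)/\tau,\qquad \ell(\lambda),\qquad \|\lambda y-\theta\|^2/2$$

are then $O(k/\nu)$ and differ by $O(\delta k/\nu)=o(\kappa)$, uniformly in $\mathbf w$.

The choice of prior gives $E\{y_j(\lambda_j^0y_j-\theta_j)\}=0$ for $1\le j\le k$. By independence and Lemma 2, the centred sequences $\theta_j^2$, $\theta_j\zeta_j$ and $\zeta_j^2$ satisfy the hypothesis of Lemma 3 with $\omega_j=Ey_j^2\asymp1/\nu$. Expand the third function around $\lambda^0$ and apply that lemma. With high probability,

$$\ell(\lambda^0)\le\min\ell+C_2\kappa.\tag{S8}$$

*Directions that the data cannot resolve.* For a small constant $\beta>0$, take $B=\lfloor\beta k^{1/3}\rfloor$ disjoint blocks of $\lfloor k/B\rfloor$ consecutive indices in $\{1,\dots,k\}$. Let $t_j^{(b)}$ be $(4k)^{-1}$ times the distance from $j$ to the integers outside block $b$. Every sequence $\lambda^0+\sum_b\pm t^{(b)}$ is feasible.

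The mean of $\|t^{(b)}y\|^2$ is of order $k/(\nu B^3)$, and its relative $L_4$ fluctuation is $O(\sqrt{B/k})$. Replacing $y$ by $\hat y$ changes the norm by a relative amount $O(\delta\sqrt B)=o(1)$. A union bound therefore gives $\|t^{(b)}\hat y\|^2\asymp k/(\nu B^3)$ for all $b$, with high probability.

The posterior of $(\theta_1,\dots,\theta_k)$ is Gaussian. Its precision is the prior precision plus $\pi/2$ times the sum of $(Z_{ij}Z_{ij'})_{1\le j,j'\le k}$ over the observations from the normal component. By the matrix Chernoff inequality, this is at most $C\nu I$ with probability tending to one.

Let $\check\lambda=\lambda(\check{\mathbf w})$. Given the data, each directional derivative

$$G_b=\langle\check\lambda\hat y-\theta,\ t^{(b)}\hat y\rangle$$

is therefore Gaussian, with standard deviation at least $\varsigma=c\sqrt{k/B^3}/\nu$. Thus $|G_b|\le\iota\varsigma$ has conditional probability at most $\iota$, for any small fixed $\iota$. By Markov's inequality, at least half of the $|G_b|$ exceed $\iota\varsigma$ with conditional probability at least $1-2\iota$. Choosing $\beta$ small enough then gives

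$$\sum_b|G_b|\ge c\iota\beta^{-1/2}\kappa\ge(C_2+1)\kappa.\tag{S9}$$

*A better weight vector.* If $\ell(\check\lambda)-\min\ell>\kappa$, there is nothing to prove. Otherwise put $\lambda^\dagger=\lambda^0-\sum_b\operatorname{sign}(G_b)t^{(b)}$. By convexity, (S8) and (S9),

$$\langle\nabla\ell(\check\lambda),\lambda^\dagger-\check\lambda\rangle\le\ell(\lambda^0)-\ell(\check\lambda)-\sum_b|G_b|\le-\kappa.$$

If $\bar\lambda$ minimizes $\ell$, then $\|(\lambda-\bar\lambda)\hat y\|^2\le2\{\ell(\lambda)-\min\ell\}$ for every feasible $\lambda$. Apply this to $\check\lambda$ and $\lambda^0$, and note that $\sum_b\|t^{(b)}\hat y\|^2\le C\beta^{-2}\kappa$. It follows that $\|(\lambda^\dagger-\check\lambda)\hat y\|^2\le C_3\kappa$ for some $C_3\ge1$.

Moving a fraction $1/C_3$ of the way from $\check\lambda$ to $\lambda^\dagger$ lowers $\ell$ by at least $\kappa/(2C_3)$. The oracle value of $\mathrm{EFPE}_n/\tau$ is $O(k/\nu)$, so the ratio is at least $1+ck^{-2/3}$.

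This holds, together with $\theta\in\Theta$, with joint probability at least $1-\epsilon_0$, and the constants do not depend on $\check{\mathbf w}$. Bounding the prior average by the supremum over $\Theta$ completes the proof. ∎
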